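# BAYESIAN NONPARAMETRIC ESTIMATION OF THE MEDIAN: CONSISTENCY AND EFFICIENCY UNDER RANDOMLY TILTED DIRICHLET PRIORS

Claude

*Autonomous unpublished manuscript*

Observations $\theta+e_i$ are available, the errors being i.i.d. from an unknown $F$ with median 0. Doss (1985b) showed that the Bayes estimate of $\theta$ under a Dirichlet-type prior on $F$ is consistent when $F$ is discrete, has a unique median that is not an atom, and satisfies a tail condition. He also showed that it can be inconsistent otherwise. Here his prior is modified by a geometric number of random tilts, a change that may be arbitrarily small in total variation. Under mild conditions on the density of the prior guess at $F$ and on the prior density of $\theta$, the posterior and the Bayes estimate become strongly consistent at every $F$ with a unique median. This follows from an inequality valid for every sample. If the prior guess has finite Fisher information and receives positive prior mass, the same estimate is asymptotically efficient there. The posterior is explicit, although not in closed form.

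**1. Introduction.** Let $X_i=\theta+e_i$, $i=1,\dots,n$, where the $e_i$ are i.i.d. from a c.d.f. $F$ with unique median 0. Given a prior $\Pi\times\nu$ on $(F,\theta)$, write $\nu(d\theta|X)$ for the posterior of $\theta$ and $\hat\theta$ for its mean. The posterior is *consistent at* $(F,\theta_0)$ if, under sampling from $F(\cdot-\theta_0)$, it converges weakly to the point mass at $\theta_0$ almost surely.

Doss (1985a, b) took $\Pi=\mathscr D_\alpha^*$, the Dirichlet prior conditioned to have median 0. Its mean $\alpha_0$ is the prior guess at $F$. Theorem 1 of Doss (1985b) gives consistency under three restrictions on $F$: it is discrete, $F\{0\}=0$, and $E_F|\log\alpha_0'(e_1-t)|<\infty$ for all $t$. His Theorems 2–4 show that $\hat\theta$ may otherwise converge to a wrong value, oscillate, or be dense in the line. His Theorem 3 shows that the difficulty cannot be removed by the choice of $\alpha$.

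That paper ends with an open problem. It asks for priors that are (i) centered, in a suitable sense, at a given symmetric $\alpha_0$, and whose estimates of the median are (ii) tractable and (iii) efficient at $\alpha_0$, robust near $\alpha_0$, and consistent far from it.

We construct priors $\Pi$ depending on $\alpha$ and on two numbers $q\in(0,\frac12)$ and $w\in[0,1)$. They lie within total variation distance $q+w$ of $\mathscr D_\alpha^*$. Suppose that $\alpha_0$ has a positive continuous density with monotone tails, and that $\nu$ has a positive continuous density $v$ with $|\theta|v(\theta)$ bounded. The results are then as follows.

(a) The posterior and $\hat\theta$ are strongly consistent at *every* $F$ with a unique median. All three of Doss's restrictions on $F$ disappear. If $F'(0)>0$, the error is almost surely $O(\sqrt{\log\log n/n})$, which is the almost sure rate of the sample median.

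(b) When $\nu$ is replaced by Lebesgue measure, the posterior concentrates between the order statistics of ranks $n/2\pm3\sqrt{n\log\log n}$, uniformly over *all* samples. For $\nu$ itself this holds uniformly over samples whose quartiles lie in a fixed bounded set.

(c) On Kolmogorov neighborhoods of $\alpha_0$ of any radius below $\frac12$, the estimate obeys the same asymptotic bias bound as the sample median.

(d) If $w>0$ and $\alpha_0$ has finite Fisher information, then at $F=\alpha_0$ the estimate is efficient and the posterior is asymptotically normal.

For such $\alpha_0$ this meets requirement (iii), and it meets (i) in the sense of Proposition 1 below. Requirement (ii) is met only to the extent that the posterior is an explicit reweighting of a conjugate one. Our condition on $\nu$ is also more restrictive than that of Doss's Theorem 1, which needs no density.

Parts of (a)–(d) are available separately from earlier work. A Dirichlet prior placed directly on the law of the observations (Ferguson, 1973) gives a consistent posterior for the median. That posterior follows the sample median (Hjort and Petrone, 2007), so it is inefficient at the normal distribution. Adding a point mass at the prior guess to a Dirichlet prior destroys its consistency; see Ferguson, Phadia and Tiwari (1992) and Linero (2026). For symmetric errors, Ghosal, Ghosh and Ramamoorthi (1999) avoided the inconsistency found by Diaconis and Freedman (1986) by using Pólya trees. They require a true density satisfying Kullback–Leibler conditions of the kind introduced by Schwartz (1965).

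The closest work is that of Wu, Weinstein, Salehi, Wang and Blei (2024). Building on Berger and Guglielmi (2001), they mix a parametric model with a nonparametric prior on densities, and obtain parametric behavior under the model and consistency away from it. That approach relies on the nonparametric component approximating a true density. The use of a point mass to obtain efficiency is common to their work and ours. What appears to be new here is that efficiency is combined with consistency at all distributions with a unique median, whether discrete, singular, mixed or heavy-tailed, and with a bound that holds sample by sample.

Section 2 defines the priors and computes the posterior. Section 3 proves (a)–(c), and Section 4 proves (d). Section 5 shows, for normal $\alpha_0$, that two features of the results cannot be improved. Section 6 is a summary.

**2. Preliminaries and heuristics.** A c.d.f. and its measure are denoted by the same letter, $\|\cdot\|$ is the supremum norm, and $F_n$ is the empirical c.d.f. Let $\alpha_0$ be a continuous c.d.f. with median 0, and let $\alpha=2\gamma\alpha_0$ with $\gamma>0$. Then $\mathscr D_\alpha^*$ is the law of $\frac12(H_-+H_+)$, where $H_-$ and $H_+$ are independent Dirichlet processes whose parameters are the restrictions of $\alpha$ to $(-\infty,0)$ and $(0,\infty)$.

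For $0<u<1$ and $|s|\le\frac12$, put

$$\varphi_{u,s}(y)=y+s\{\min(y,u)-uy\},\qquad 0\le y\le1. \tag{2.1}$$

This is an increasing piecewise linear map of $[0,1]$ onto itself. Its two slopes, $1+s(1-u)$ and $1-su$, are at least $\frac12$ and differ by $|s|$, so their ratio is at most 2. We call $\varphi_{u,s}\circ G$ a *tilt* of the c.d.f. $G$. A tilt moves mass across the $u$-quantile of $G$.

Let $U$ and $S$ be independent, with

$$P\{U=k2^{-j}\}=2\cdot4^{-j},\qquad P\{S=2^{-j}\}=P\{S=-2^{-j}\}=\frac1{2j(j+1)}, \tag{2.2}$$

for $j\ge1$ and odd $k$ with $0<k<2^j$. Note that $P\{U=\frac12\}=\frac12$. Fix $0<q<\frac12$ and $0\le w<1$. Take, all independently, copies $(U_k,S_k)$ of $(U,S)$, an integer $N$ with $P\{N=k\}=(1-q)q^k$ for $k\ge0$, and a c.d.f. $H_0$ with law

$$\Pi_0=w\,\delta_{\alpha_0}+(1-w)\,\mathscr D_\alpha^* .$$

Define

$$H_k=\varphi_{U_k,S_k}\circ H_{k-1},\qquad F=H_N(\cdot+\operatorname{med}H_N). \tag{2.3}$$

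The prior $\Pi$ is the law of $F$. Compositions of random maps that preserve the mean of a c.d.f. also occur, for a different purpose, in the martingale posteriors of Fong, Holmes and Walker (2023). The spreading of $S$ over all small scales follows the mixture method of Robbins (1970).

ASSUMPTIONS.

B1. $\alpha_0$ has a positive, continuous and bounded density $\alpha_0'$.

B2. If $w>0$, then $C_\delta=\sup_t\alpha_0'(t)/\alpha_0([t-\delta,t+\delta])$ is finite for every $\delta>0$.

B3. $\nu$ has a positive continuous density $v$, and $V=\sup_\theta(1+|\theta|)v(\theta)<\infty$.

B1 and B2 hold for any positive continuous density that is monotone in each tail. Under B1 all the $H_k$ are almost surely strictly increasing, so their quantiles are unique.

PROPOSITION 1. *Assume* B1.

(1) *$F$ is a translate of $H_N$, and $EH_N=\alpha_0$.*

(2) *$\Pi\ge(1-q)\Pi_0$. Hence $\Pi\{\alpha_0\}\ge w(1-q)$, the support of $\Pi$ contains that of $\mathscr D_\alpha^*$, and $\sup_A|\Pi(A)-\mathscr D_\alpha^*(A)|\le q+w$.*

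(3) *If $\alpha_0$ is symmetric, then $\Pi$ is invariant under reflection about 0.*

PROOF. We have $EH_0=\alpha_0$ and $E\varphi_{U,S}(y)=y$, which gives (1). On $\{N=0\}$ we have $F=H_0$, which gives (2). For (3), note that $1-\varphi_{u,s}(1-y)=\varphi_{1-u,-s}(y)$ and that $(1-U,-S)$ has the same law as $(U,S)$. □

We next compute the posterior, beginning with that for $\Pi_0$ when the location $\mu$ has Lebesgue measure as its prior. Let $x\in\mathbb R^n$ have distinct values $y_1,\dots,y_K$ with multiplicities $n_1,\dots,n_K$. For $\mu\notin\{y_1,\dots,y_K\}$, let $\mathscr D_{x,\mu}$ be the law of $\frac12(G_-+G_+)$, where $G_-$ and $G_+$ are independent Dirichlet processes whose parameters are the restrictions of $\alpha(\cdot-\mu)+\sum_i\delta_{x_i}$ to $(-\infty,\mu)$ and $(\mu,\infty)$. Put

$$c_x(\mu)=\frac{2^{-n}(2\gamma)^K\,\Gamma(\gamma)^2\prod_j\Gamma(n_j)}{\Gamma(\gamma+nF_n(\mu))\,\Gamma(\gamma+n-nF_n(\mu))},$$

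and define a measure on c.d.f.s by

$$\begin{aligned}\Lambda_x={}&w\,1\{K=n\}\int\prod_{i=1}^n\alpha_0'(x_i-\mu)\,\delta_{\alpha_0(\cdot-\mu)}\,d\mu\\&+(1-w)\int c_x(\mu)\prod_{j=1}^K\alpha_0'(y_j-\mu)\,\mathscr D_{x,\mu}\,d\mu.\end{aligned} \tag{2.4}$$

Let $\rho$ be the measure on $\mathbb R^n$ which, on the vectors with any given pattern of ties, is Lebesgue measure in the distinct values. Write $G_0=H_0(\cdot-\mu)$. Conjugacy and the Pólya urn formula, applied on each half-line, give the following identity of measures in $(G_0,x)$:

$$G_0^n(dx)\,\Pi_0(dH_0)\,d\mu=\Lambda_x(dG_0)\,\rho(dx). \tag{2.5}$$

For $w=0$ this is the calculation in Doss (1985a).

Now let $G$ be strictly increasing, and let $t_u$ be the point with $G(t_u-)\le u\le G(t_u)$. Define $J_u(G,t)$ to be 1 for $t<t_u$, to be 0 for $t>t_u$, and to be $(u-G(t_u-))/G\{t_u\}$ for $t=t_u$, with $0/0=\frac12$. Then $\int_{(-\infty,t]}J_u(G,\cdot)\,dG=\min(G(t),u)$. Consequently $\varphi_{u,s}\circ G$ has, with respect to $G$, the density

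$$r_{u,s}(G,t)=1+s\{J_u(G,t)-u\}. \tag{2.6}$$

Let $\xi=(N,U_1,S_1,U_2,S_2,\dots)$, and let $P$ and $E$ now refer to $\xi$ with $G_0$ held fixed. Put

$$G_k=\varphi_{U_k,S_k}\circ G_{k-1},\qquad R_k(t)=\prod_{l=1}^k r_{U_l,S_l}(G_{l-1},t),\qquad L_k=\prod_{i=1}^nR_k(x_i).$$

Thus $R_k=dG_k/dG_0$. Since $ES=0$, we have $ER_k(t)=1$ for all $k$ and $t$.

LEMMA. *Assume* B1 *and* B2. *For every $n$ and every $x\in\mathbb R^n$,*

$$0<Z(x)=\int EL_N\,\Lambda_x(dG_0)<\infty .$$

PROOF. Positivity holds because $w<1$, $\alpha_0'>0$ and $L_N>0$.

Consider the second term of (2.4). There $p_j=G_0\{y_j\}>0$, and $G_N\{y_j\}=p_jR_N(y_j)$ is at most 1 and has expectation $p_j$. By Hölder's inequality,

$$EL_N=E\prod_j\Big(\frac{G_N\{y_j\}}{p_j}\Big)^{n_j}\le E\prod_j\frac{G_N\{y_j\}^{1/K}}{p_j^{n_j}}\le\prod_jp_j^{1/K-n_j}.$$

Under $\mathscr D_{x,\mu}$, the numbers $2p_j$ on either side of $\mu$ are coordinates of a Dirichlet vector with parameters $n_j$ and one further parameter $\gamma$. The two sides are independent. Since $n_j+(1/K-n_j)>0$, the last product has finite expectation. This expectation and $c_x(\mu)$ take only finitely many values as $\mu$ varies. Also $\int\prod_j\alpha_0'(y_j-\mu)\,d\mu\le\|\alpha_0'\|^{K-1}$. So the second term makes a finite contribution to $Z(x)$.

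For the first term we may assume that $w>0$ and that the $x_i$ are distinct. We use a distortion argument in the manner of Denjoy (1932). Choose $\delta>0$ so that the intervals $D_i=[x_i-\delta,x_i+\delta]$ are disjoint. Each of the $N$ factors of $R_N$ is constant on either side of a single point, and any two of its values have ratio at most 2. If $k_i$ of these $N$ points lie in $D_i$, then

$$R_N(x_i)\le2^{k_i}\inf_{D_i}R_N\le2^{k_i}\frac{G_N(D_i)}{G_0(D_i)}\le\frac{2^{k_i}}{G_0(D_i)} .$$

Apply this for $i\ge2$ with $G_0=\alpha_0(\cdot-\mu)$. Since $\sum k_i\le N$,

$$L_N\prod_{i=1}^n\alpha_0'(x_i-\mu)\le C_\delta^{\,n-1}\,2^NR_N(x_1)\,\alpha_0'(x_1-\mu).$$

Taking the expectation and integrating over $\mu$ gives at most $C_\delta^{\,n-1}E2^N$. This is finite because $q<\frac12$. □

We may therefore define the probability measures

$$P_x(d\xi,dG_0)=\frac{L_N\,P(d\xi)\,\Lambda_x(dG_0)}{Z(x)},\qquad \Pi(A|x)=\frac{\int_Av(\theta)\,dP_x}{\int v(\theta)\,dP_x}, \tag{2.7}$$

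where

$$G=G_N,\qquad\theta=\operatorname{med}G,\qquad F=G(\cdot+\theta).$$

Under B3, the second measure is the posterior for the prior $\Pi\times\nu$. To see this, let $\theta\sim\nu$ be independent of $(\xi,H_0)$ and set $\mu=\theta-\operatorname{med}H_N$. Tilts commute with translations, so $F(\cdot-\theta)=H_N(\cdot-\mu)=G_N$. Given $(\xi,H_0)$, the variable $\mu$ has density $v(\mu+\operatorname{med}H_N)=v(\operatorname{med}G_N)$. Moreover $G_N^n(dx)=L_N\,G_0^n(dx)$. By (2.5), the joint law of $(\xi,G_0,X)$ is

$$v(\operatorname{med}G_N)\,L_N\,P(d\xi)\,\Lambda_x(dG_0)\,\rho(dx),$$

and (2.7) is Bayes' formula. Taking $v\equiv1$ shows that $P_x$ is the formal posterior when $\theta$ has Lebesgue measure as its prior.

As in Doss (1985b), "the posterior" means the version given by the explicit formula, which here is defined for every $x$. The estimate is

$$\hat\theta=\frac{\int E[\theta\,v(\theta)L_N]\,d\Lambda_x}{\int E[v(\theta)L_N]\,d\Lambda_x}. \tag{2.8}$$

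The reason to expect consistency is the following. Along with any $G$, the construction contains all the tilts of $G$, discounted only by the factor $q$ and by the probabilities (2.2). Suppose that a proportion $\frac12+\varepsilon$ of the data lies to one side of the median of $G$. Tilting toward that side multiplies the likelihood by about $\exp(cn\varepsilon^2)$, whatever the likelihood of $G$ may be. Such a $G$ is outweighed by its own tilts, and so cannot carry much posterior mass. The true distribution never enters this comparison.

**3. Consistency.** For $0<\varepsilon\le\frac12$, let

$$I_n(\varepsilon)=\{t:\ F_n(t)>\tfrac12-\varepsilon,\ F_n(t-)<\tfrac12+\varepsilon\}. \tag{3.1}$$

In terms of the order statistics this is $[x_{(k)},x_{(n+1-k)}]$, where $k=\lfloor n(\frac12-\varepsilon)\rfloor+1$.

THEOREM 1. *Assume* B1 *and* B2. *For every $n$, every $x\in\mathbb R^n$ and every $0<\varepsilon\le\frac12$,*

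$$P_x\{\theta\notin I_n(\varepsilon)\}\le b_n(\varepsilon):=\frac4q\Big(\log_2\frac4\varepsilon\Big)^2e^{-7n\varepsilon^2/16} \tag{3.2}$$

*and*

$$P_x\{\|G-F_n\|>\varepsilon\}\le\frac{768}{q\varepsilon^3}\,e^{-n\varepsilon^2/16}. \tag{3.3}$$

*Suppose also that* B3 *holds, and that $I_n(\varepsilon)\subset[-T,T]$ and $b_n(\varepsilon)\le\frac12$ for some $\varepsilon$. Then for every event $A$,*

$$\int_A(1+|\theta|)\,d\Pi(\cdot|x)\le\frac{2V}{\min_{[-T,T]}v}\,P_x(A). \tag{3.4}$$

REMARK. The right sides of (3.2) and (3.3) do not depend on $\alpha$, $w$ or $x$. For

$$\varepsilon_n=3\sqrt{\frac{\log\log n}{n}},\qquad\varepsilon_n'=2\sqrt{\frac{\log n}{n}},$$

we have

$$b_n(\varepsilon_n)=O(1/\log n),\qquad b_n(\varepsilon_n')=O(1/n). \tag{3.5}$$

The first of these gives statement (b) of the Introduction.

PROOF OF THEOREM 1. For a strictly increasing c.d.f. $G$, let

$$B(G)=E\prod_{i=1}^nr_{U,S}(G,x_i),$$

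the expectation being over one pair $(U,S)$. Conditioning on the first $k$ tilts gives $EL_{k+1}=E[L_kB(G_k)]$. Hence

$$\int B(G_N)\,dP_x=\frac1{Z(x)}\sum_{k\ge0}(1-q)q^k\int EL_{k+1}\,d\Lambda_x=\frac{P_x\{N\ge1\}}q\le\frac1q. \tag{3.6}$$

By Markov's inequality, it suffices to bound $B(G)$ from below on the events in (3.2) and (3.3).

Let $\bar J_u=n^{-1}\sum_iJ_u(G,x_i)$, so that $F_n(t_u-)\le\bar J_u\le F_n(t_u)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$,

$$\frac1n\sum_{i=1}^n\log r_{u,s}(G,x_i)\ge s(\bar J_u-u)-s^2\max(u,1-u)^2. \tag{3.7}$$

Suppose that $\theta=t_{1/2}\notin I_n(\varepsilon)$. Then $|\bar J_{1/2}-\frac12|\ge\varepsilon$. Choose $j\ge1$ with $\varepsilon/2<2^{-j}\le\varepsilon$, and let $s=\pm2^{-j}$ have the sign of $\bar J_{1/2}-\frac12$. For $u=\frac12$, the right side of (3.7) is at least $|s|\varepsilon-s^2/4\ge7\varepsilon^2/16$. The pair $(\frac12,s)$ has probability $1/(4j(j+1))$, and $j+1<\log_2(4/\varepsilon)$. Therefore

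$$B(G)\ge\frac{e^{7n\varepsilon^2/16}}{4(\log_2(4/\varepsilon))^2},$$

which proves (3.2).

Suppose next that $\|G-F_n\|>\varepsilon$, and choose $j$ with $\varepsilon/8<2^{-j}\le\varepsilon/4$. If $F_n(t)>G(t)+\varepsilon$ for some $t$, take a multiple $u$ of $2^{-j}$ with $G(t)<u\le G(t)+\varepsilon/4$. Then $0<u<1$ and $t_u>t$, so

$$\bar J_u\ge F_n(t)\ge u+3\varepsilon/4.$$

Otherwise $F_n(t)<G(t)-\varepsilon$ for some $t$. Take a multiple $u$ of $2^{-j}$ with $G(t)-\varepsilon/4\le u<G(t)$. Then $0<u<1$ and $t_u\le t$, so

$$\bar J_u\le F_n(t)\le u-3\varepsilon/4.$$

In either case let $s=\pm2^{-j}$ have the sign of $\bar J_u-u$. The right side of (3.7) is at least $|s|(3\varepsilon/4-|s|)\ge\varepsilon^2/16$. Also

$$P\{U=u\}\ge2\cdot4^{-j}\ge\varepsilon^2/32,\qquad P\{S=s\}\ge2^{-j}/3\ge\varepsilon/24.$$

Thus $B(G)\ge\varepsilon^3e^{n\varepsilon^2/16}/768$, which proves (3.3).

Finally, the hypotheses for (3.4) give $P_x\{|\theta|\le T\}\ge\frac12$. So $\int v(\theta)\,dP_x\ge\frac12\min_{[-T,T]}v$, and (3.4) follows from (2.7) and B3. □

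THEOREM 2. *Assume* B1–B3. *Let $F_*$ be any c.d.f. with unique median 0, let $\theta_0\in\mathbb R$, and let $X_1,X_2,\dots$ be i.i.d. from $G_*=F_*(\cdot-\theta_0)$. Then the following hold almost surely.*

(1) *$\int|\theta-\theta_0|\,\nu(d\theta|X)\to0$. In particular, the posterior is consistent and $\hat\theta\to\theta_0$.*

(2) *If $F_*$ has a positive derivative at 0, the integral in* (1)*, and hence $|\hat\theta-\theta_0|$, is $O(\sqrt{\log\log n/n})$.*

(3) *$\Pi\{\|G-G_*\|>6\sqrt{\log n/n}\mid X\}\to0$.*

PROOF. For $0<\eta<\frac12$, let

$$\omega(\eta)=\sup\{|t|:\ F_*(t)\ge\tfrac12-\eta,\ F_*(t-)\le\tfrac12+\eta\}<\infty .$$

Uniqueness of the median means that $F_*(-t)<\frac12<F_*(t-)$ for all $t>0$. So $\omega(\eta)\to0$ as $\eta\to0$. Under the hypothesis of (2), $\omega(\eta)=O(\eta)$.

Put $d_n=\|F_n-G_*\|$. By (3.1), if $\varepsilon+d_n<\frac12$ then

$$|t-\theta_0|\le\omega(\varepsilon+d_n)\quad\text{for all }t\in I_n(\varepsilon). \tag{3.8}$$

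Fix $0<\eta<\eta'<\frac12$, and consider any sample with $d_n\le\eta$. For $n$ beyond a bound that does not depend on the sample, (3.5) and (3.8) show that (3.4) applies with $T=|\theta_0|+\omega(\eta')$. Split the line into $I_n(\varepsilon_n)$, $I_n(\varepsilon_n')\setminus I_n(\varepsilon_n)$, and the remainder. On the remainder use $|\theta-\theta_0|\le(1+|\theta_0|)(1+|\theta|)$. Then (3.2), (3.4), (3.5) and (3.8) give

$$\int|\theta-\theta_0|\,\nu(d\theta|x)\le\omega(\varepsilon_n+d_n)+\frac{C\,\omega(\varepsilon_n'+d_n)}{\log n}+\frac Cn, \tag{3.9}$$

where $C$ depends neither on $n$ nor on the sample.

The Chung–Smirnov law of the iterated logarithm states that $d_n=O(\sqrt{\log\log n/n})$ almost surely, for every $G_*$; see van der Vaart (1998, Section 19.1). So (3.9) yields (1) and (2). For (3), apply (3.3) and (3.4) with $\varepsilon=5\sqrt{\log n/n}$. The resulting bound is $O(n^{3/2-25/16})$, and $d_n\le\sqrt{\log n/n}$ for all large $n$. □

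Since (3.9) involves no sampling assumption, it also gives robustness.

COROLLARY. *Assume* B1–B3. *Fix $\theta_0$ and $0<\eta<\frac12$, and let $\mathscr X_n$ be the set of samples with $\|F_n-\alpha_0(\cdot-\theta_0)\|\le\eta$. Then*

$$\limsup_{n\to\infty}\ \sup_{x\in\mathscr X_n}|\hat\theta(x)-\theta_0|\le\max\{\alpha_0^{-1}(\tfrac12+\eta),\,-\alpha_0^{-1}(\tfrac12-\eta)\}. \tag{3.10}$$

PROOF. Use (3.9) with $F_*=\alpha_0$. In this case $\omega$ is continuous, and $\omega(\eta)$ is the right side of (3.10). □

The right side of (3.10) is the largest displacement of the median over the neighborhood. No estimate that is consistent for the median throughout the neighborhood can satisfy a smaller bound. In particular, $\hat\theta$ stays bounded when a fixed fraction below $\frac12$ of a large sample from $\alpha_0(\cdot-\theta_0)$ is replaced by arbitrary numbers.

**4. Efficiency.**

ASSUMPTION.

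B4. $w>0$, the density $\alpha_0'$ is absolutely continuous, and $\mathscr I=\int(\alpha_0'')^2/\alpha_0'<\infty$.

THEOREM 3. *Assume* B1–B4. *Let $\theta_0\in\mathbb R$, let $X_1,X_2,\dots$ be i.i.d. from $\alpha_0(\cdot-\theta_0)$, and put*

$$\Delta_n=-\frac1{\mathscr I\sqrt n}\sum_{i=1}^n\frac{\alpha_0''}{\alpha_0'}(X_i-\theta_0).$$

(1) *$\Pi\{F=\alpha_0\mid X\}\to1$ almost surely.*

(2) *The total variation distance between the posterior law of $\sqrt n(\theta-\theta_0)$ and $\mathscr N(\Delta_n,\mathscr I^{-1})$ tends to 0 in probability.*

(3) *$\sqrt n(\hat\theta-\theta_0)-\Delta_n\to0$ in probability. Hence $\sqrt n(\hat\theta-\theta_0)$ converges in law to $\mathscr N(0,\mathscr I^{-1})$.*

REMARK. For normal $\alpha_0$, the estimate is thus equivalent to the sample mean under the model, although it converges to the median at every distribution with a unique median.

PROOF OF THEOREM 3. Let $Q$ be the joint law of $(F,\theta,X_1,X_2,\dots)$ under the prior, let $P_0$ be the true law of the data, and put $\pi_0=\Pi\{\alpha_0\}>0$.

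For (1) we begin with the argument of Doob (1949), as applied to point hypotheses by Dass and Lee (2004). Under $Q$, the c.d.f. $F(\cdot-\theta)$ is the limit of $F_n$, so $F$ is almost surely a function of the data sequence. By martingale convergence, $\Pi\{F=\alpha_0|X\}\to1\{F=\alpha_0\}$ almost surely under $Q$. Since $\pi_0>0$, assertion (1) holds for $\nu$-almost every $\theta_0$.

We now remove the exceptional set. For every $\theta_0$, (3.2) and (3.8) show that the law of $\theta$ under $P_X$ converges almost surely to the point mass at $\theta_0$. Since $v$ is bounded, continuous and positive, (2.7) implies that the total variation distance between $P_X$ and $\Pi(\cdot|X)$ tends to 0. So (1) is equivalent to $P_X\{F=\alpha_0\}\to1$ almost surely. But $P_x\{F=\alpha_0\}$ is unchanged when a constant is added to all the $x_i$. Thus (1), being true for one $\theta_0$, is true for all.

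For (2), note that on $\{F=\alpha_0\}$ the $Q$-law of $(\theta,X)$ has density $\pi_0v(\theta)\ell_n(\theta)$, where $\ell_n(\theta)=\prod_i\alpha_0'(x_i-\theta)$. For Lebesgue-almost every $x$, the posterior conditioned on $F=\alpha_0$ is therefore the parametric posterior, with density

$$v(\theta)\ell_n(\theta)/m_n,\qquad m_n=\int v(\theta)\ell_n(\theta)\,d\theta. \tag{4.1}$$

By (1), it suffices to prove (2) for (4.1). This is the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), which has three hypotheses. The first is differentiability in quadratic mean with positive information, which follows from B4 (Lehmann and Romano, 2005, Section 12.2). The second is the existence of uniformly consistent tests of $\theta_0$ against $|\theta-\theta_0|\ge\delta$ for each $\delta>0$, which the sign statistic provides. The third is a prior density that is positive and continuous at $\theta_0$, which B3 provides.

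For (3), define for positive integers $M$

$$W_n(M)=\int_{\sqrt n|\theta-\theta_0|\ge M}\sqrt n\,|\theta-\theta_0|\,\nu(d\theta|X).$$

In view of (2) and the tightness of $\Delta_n$, it is enough to show that

$$\lim_{M\to\infty}\limsup_{n\to\infty}P_0\{W_n(M)>\eta\}=0\quad\text{for every }\eta>0. \tag{4.2}$$

By (3.2), (3.4), (3.5) and (3.8), the range $|\theta-\theta_0|>1$ contributes $O(n^{-1/2})$ to $W_n(M)$ almost surely. The remaining range is covered by the sets

$$A_j=\{\theta:\ j\le\sqrt n|\theta-\theta_0|<j+1\},\qquad M\le j\le\sqrt n .$$

We treat these by a testing argument of the type in Schwartz (1965). Let $\kappa=\min_{[-1,1]}\alpha_0'$, let $c>0$, and put

$$\mathscr C_n=\Big\{\|F_n-\alpha_0(\cdot-\theta_0)\|\le\frac{\kappa M}{2\sqrt n}\Big\},\qquad\mathscr E_n=\Big\{m_n\ge\frac{c\,\ell_n(\theta_0)}{\sqrt n}\Big\}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $P_0(\mathscr C_n^c)\le2e^{-\kappa^2M^2/2}$.

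Let $v_0=\min_{|\theta-\theta_0|\le1}v(\theta)$ and $Y_n(h)=\ell_n(\theta_0+h/\sqrt n)/\ell_n(\theta_0)$. On $\mathscr E_n^c$ we have $\int_{-1}^1Y_n(h)\,dh<c/v_0$. So $Y_n(h)<c/v_0$ on a subset of $[-1,1]$ of measure at least 1, and

$$P_0(\mathscr E_n^c)\le\int_{-1}^1P_0\{Y_n(h)<c/v_0\}\,dh .$$

By local asymptotic normality, $\log Y_n(h)$ converges in law to $\mathscr N(-h^2\mathscr I/2,\,h^2\mathscr I)$ (van der Vaart, 1998, Theorem 7.2). Hence $\limsup_nP_0(\mathscr E_n^c)\to0$ as $c\to0$.

If $X\in\mathscr C_n$ and $\theta\in A_j$ with $M\le j\le\sqrt n$, then $\theta\notin I_n(\kappa j/(2\sqrt n))$. Under $Q$, given $(F,\theta)$, the observations are i.i.d. with median $\theta$. Hoeffding's inequality therefore gives

$$Q\{\theta\in A_j,\ X\in\mathscr C_n\}\le2\nu(A_j)e^{-\kappa^2j^2/2}\le\frac{4V}{\sqrt n}\,e^{-\kappa^2j^2/2}.$$

The $Q$-law of $X$ is at least $\pi_0m_n\,dx$. So on $\mathscr E_n$ the $P_0$-law of $X$ is at most $\sqrt n/(c\pi_0)$ times its $Q$-law. Consequently

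$$\int_{\mathscr C_n\cap\mathscr E_n}\ \sum_{M\le j\le\sqrt n}(j+1)\,\nu(A_j|X)\,dP_0\le\frac{4V}{c\pi_0}\sum_{j\ge M}(j+1)e^{-\kappa^2j^2/2}.$$

Apply Markov's inequality, and let $n\to\infty$, $M\to\infty$ and $c\to0$ in that order. This proves (4.2). □

**5. Two limitations.** One might hope to remove the iterated logarithm from statement (b), or to make $\alpha_0$ the mean of $F$ itself, and not only of a translate of $F$. For normal $\alpha_0$, no prior that charges $\alpha_0$ can do the first, and none can do the second while retaining (b).

In this section $\alpha_0$ is the standard normal c.d.f. The prior $\Pi'$ is any prior on c.d.f.s with unique median 0 such that $\Pi'\{\alpha_0\}>0$, and posteriors refer to $\Pi'\times\nu$.

*(a) The iterated logarithm.*

PROPOSITION 2. *Assume* B3, *and let $\lambda_n=\sqrt{\log\log n/n}$. For $\nu$-almost every $\theta_0$, if the $X_i$ are i.i.d. $\mathscr N(\theta_0,1)$, then almost surely*

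$$\liminf_{n\to\infty}\nu(I_n(0.4\lambda_n)|X)=0 .$$

PROOF. By the martingale argument in Section 4, for $\nu$-almost every $\theta_0$ the posterior merges in total variation with (4.1), almost surely. That density is proportional to $v(\theta)\exp\{-n(\theta-\bar X)^2/2\}$. So the posterior probability of $\{\theta>\bar X-\lambda_n/100\}$ tends to 1.

The right endpoint $\zeta_n$ of $I_n(0.4\lambda_n)$ is an order statistic of rank $k_n=n/2+0.4n\lambda_n+O(1)$. For $k_n=n/2+o(\sqrt n\log n)$, the representation of Bahadur (1966) states that almost surely

$$X_{(k_n)}=\theta_0+\frac{k_n/n-F_n(\theta_0)}{\alpha_0'(0)}+o(n^{-1/2}).$$

With $e_i=X_i-\theta_0$, it follows that

$$\bar X-\zeta_n=\frac1n\sum_{i=1}^n\Big[e_i+\sqrt{2\pi}\,\big(1\{e_i\le0\}-\tfrac12\big)\Big]-0.4\sqrt{2\pi}\,\lambda_n+o(\lambda_n).$$

The summands have mean 0 and variance $\pi/2-1$. By the law of the iterated logarithm,

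$$\limsup_{n\to\infty}\frac{\bar X-\zeta_n}{\lambda_n}=\sqrt{\pi-2}-0.4\sqrt{2\pi}>\frac1{100}.$$

Thus $\zeta_n<\bar X-\lambda_n/100$ infinitely often. □

*(b) Exact centering.*

PROPOSITION 3. *Suppose that $\int F\,\Pi'(dF)=\alpha_0$, and let $\nu$ be the standard Cauchy distribution. For every $n\ge2$ and $T>0$,*

$$\inf\{\nu([-T,T]\,|\,x):\ x\in[0,1]^{n-1}\times\mathbb R\}=0 .$$

PROOF. Let $Q$ be the joint law under $\Pi'\times\nu$, and let $A_t=[0,1]^{n-1}\times[t,t+1]$. Under $Q$, the error $e_n$ is standard normal. So, as $t\to\infty$,

$$Q\{X\in A_t,\ |\theta|\le T\}\le1-\alpha_0(t-T)=\exp\{-t^2/2+O(t)\}.$$

Restricting to $F=\alpha_0$ and $\theta\in[t/n,\,t/n+1]$ gives

$$Q\{X\in A_t\}\ge\exp\{-(n-1)t^2/(2n)+O(t)\}.$$

The ratio of these probabilities tends to 0. It is an average of $\nu([-T,T]|x)$ over $x\in A_t$. □

Under such a prior, one outlier can carry the posterior arbitrarily far from the other observations. Under the prior of Section 2, Theorem 1 shows that $\nu([0,1]|x)\to1$ as $n\to\infty$, uniformly over the same samples.

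**6. Summary.** Under B1–B3, a geometric number of random tilts turns Doss's prior into one whose posterior for the median is consistent at every distribution with a unique median. Under B4 as well, the estimate is efficient at the prior guess. The consistency and robustness statements come from the identity (3.6), which bounds the posterior expectation of the gain in likelihood from one further tilt.

Two matters remain open. First, (2.8) is a ratio of expectations that can be simulated, but we have neither a closed form nor a bound on the cost of computing it. Doss's request for tractability is therefore answered only in part. Second, Theorem 3 concerns $F=\alpha_0$ alone and is not uniform over nearby distributions. The limit law of $\hat\theta$ and the coverage of posterior intervals at other $F$ have not been determined.

## REFERENCES

BAHADUR, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

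BERGER, J. O. and GUGLIELMI, A. (2001). Bayesian and conditional frequentist testing of a parametric model versus nonparametric alternatives. *J. Amer. Statist. Assoc.* **96** 174–184.

DASS, S. C. and LEE, J. (2004). A note on the consistency of Bayes factors for testing point null versus non-parametric alternatives. *J. Statist. Plann. Inference* **119** 143–152.

DENJOY, A. (1932). Sur les courbes définies par les équations différentielles à la surface du tore. *J. Math. Pures Appl.* **11** 333–375.

DIACONIS, P. and FREEDMAN, D. (1986). On inconsistent Bayes estimates of location. *Ann. Statist.* **14** 68–87.

DOOB, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS, Paris.

DOSS, H. (1985a). Bayesian nonparametric estimation of the median; Part I: Computation of the estimates. *Ann. Statist.* **13** 1432–1444.

DOSS, H. (1985b). Bayesian nonparametric estimation of the median; Part II: Asymptotic properties of the estimates. *Ann. Statist.* **13** 1445–1464.

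FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

FERGUSON, T. S., PHADIA, E. G. and TIWARI, R. C. (1992). Bayesian nonparametric inference. In *Current Issues in Statistical Inference: Essays in Honor of D. Basu* 127–150. IMS, Hayward, CA.

FONG, E., HOLMES, C. and WALKER, S. G. (2023). Martingale posterior distributions. *J. Roy. Statist. Soc. Ser. B* **85** 1357–1391.

GHOSAL, S., GHOSH, J. K. and RAMAMOORTHI, R. V. (1999). Consistent semiparametric Bayesian inference about a location parameter. *J. Statist. Plann. Inference* **77** 181–193.

HJORT, N. L. and PETRONE, S. (2007). Nonparametric quantile inference using Dirichlet processes. In *Advances in Statistical Modeling and Inference*. World Scientific, Singapore. Also arXiv:2608.08355.

LEHMANN, E. L. and ROMANO, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer, New York.

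LINERO, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

ROBBINS, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41** 1397–1409.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. verw. Gebiete* **4** 10–26.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

WU, B., WEINSTEIN, E. N., SALEHI, S., WANG, Y. and BLEI, D. M. (2024). Adaptive nonparametric perturbations of parametric models with generalized Bayes. arXiv:2412.10683.
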